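# The Gradient Complexity of Differentially Private Nonconvex Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of differentially private optimization for smooth nonconvex objectives. With $N$ records in dimension $d$, DIFF2 and related methods reach squared gradient norm $\widetilde O((\sqrt d/(N\varepsilon))^{4/3})$. The number of gradient evaluations needed for this utility has been unknown. We determine it, up to logarithmic factors, in the model with a trusted server and at least two honest-but-curious clients. For $L$-smooth, $G$-Lipschitz losses with initial gap $\Delta\le G^2/L$, reaching gradient norm $\alpha$ takes
$$\widetilde\Theta\Big(\frac{L\Delta}{\alpha^2}\Big(\sqrt d+\min\Big\{\frac G\alpha,\sqrt N\Big\}\Big)\Big)$$
evaluations, for all small $\alpha$ down to the utility of DIFF2. The upper bound uses gradient differences at dyadic time scales, and its number of communication rounds is also optimal up to logarithms. The lower bound holds from polylogarithmic dimension onward and allows arbitrary local computation and arbitrarily long messages. It implies that, for constant $\varepsilon$, no protocol with a nearly linear number of evaluations improves polynomially on the utility of private gradient descent.

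## 1 Introduction

A differentially private (DP) optimization method is judged by its accuracy, by the number of gradients it evaluates and, in distributed learning, by its number of communication rounds. For smooth convex risk minimization, the optimal accuracy is attainable in one pass over the data (Feldman et al., 2020).

For nonconvex objectives, accuracy is measured by the expected squared gradient norm, called the *utility*. Private gradient descent (DP-GD) has utility $\widetilde O(\sqrt d/(N\varepsilon))$. The DIFF2 framework of Murata and Suzuki (2023) privatizes gradient differences and improves this to $\widetilde O((\sqrt d/(N\varepsilon))^{4/3})$. Arora et al. (2023), Tran and Cutkosky (2022) and Wang et al. (2019, revised 2023) obtained the same exponent.

These works give different bounds on the number of evaluations. The single-pass method of Arora et al. (2023) has only the privacy term of DP-GD. It is therefore natural to ask whether the improved utility is attainable in linear time, and what it costs if it is not.

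Lower bounds for non-private optimization do not answer this question. They do not grow with $d$. They also require a dimension polynomial in $1/\alpha$, which limits their use under privacy, as Arora et al. (2023) point out.

### Main contributions

We give matching upper and lower bounds in the threat model of DIFF2.

**Algorithmic Features.** Our algorithm, Dyadic-DIFF2, estimates gradient differences over $1,2,4,\ldots$ steps, with a separate sampling rate for each scale. It attains the utility of DIFF2 up to logarithms. Its gradient complexity is the non-private optimum plus $L\Delta\sqrt d/\alpha^2$, again up to logarithms.

**Theoretical Features.** We prove that both terms are necessary.

- Privacy forces $\widetilde\Omega(\sqrt d)$ evaluations, on average, for each of the $L\Delta/\alpha^2$ steps that gradient descent would take.
- With $L=G=\Delta=1$, a budget of $E$ epochs permits utility no better than $\widetilde\Omega(\sqrt d/(EN))$. For constant $\varepsilon$, the utility of DIFF2 thus requires $\widetilde\Omega((N/\sqrt d)^{1/3})$ epochs.
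- The proof uses a multiscale hard function with $\widetilde\Omega(L\Delta/\alpha^2)$ sequential stages in polylogarithmic dimension. It also gives the non-private evaluation and round lower bounds in that dimension.

| Method | Gradient complexity | At $d=N$, $\varepsilon=1$, $P=O(1)$ |
|---|---|---|
| DIFF2-GD | $N\alpha^{-2}$ | $N^{5/3}$ |
| DIFF2-BVR-L-SGD | $\sqrt N\alpha^{-2}+N^{19/12}\varepsilon^{5/6}d^{-1/6}+PN\alpha^{-1}$ | $N^{17/12}$ |
| Private SpiderBoost (Arora et al., 2023) | $\alpha^{-3}+N\alpha^{-1}$ | $N^{4/3}$ |
| **Dyadic-DIFF2 (Theorem 4.2)** | $(\sqrt d+\min\{\alpha^{-1},\sqrt N\})\alpha^{-2}$ | $N^{7/6}$ |
| **Lower bound (Theorem 5.1)** | $(\sqrt d+\min\{\alpha^{-1},\sqrt N\})\alpha^{-2}$ | $N^{7/6}$ |

*Table 1. Evaluations at $\alpha=(\sqrt d/(N\varepsilon))^{2/3}$, with $P$ clients and $L=G=\Delta=1$. Logarithms are omitted.*

We do not settle whether the utility of DIFF2 is itself optimal. Our $\sqrt d$ lower bound also does not cover a single curator who keeps its query points secret.

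### Related work

**Nonconvex Optimization.** In addition to the works above, Lowy et al. (2024) improve the utility for $d<N\varepsilon$ using the exponential mechanism, which is not efficient in general. Tree-structured private gradient estimators appear in Asi et al. (2021), Tran and Cutkosky (2022) and Arora et al. (2023). Our algorithm uses this idea. The additional ingredient is to resample at every scale, at the rate required by sampling error and privacy together.

**Oracle Lower Bounds.** The non-private orders $\alpha^{-2}$, $\sqrt N\alpha^{-2}$ and $\alpha^{-3}$ were proved in high dimension by Carmon et al. (2020), Fang et al. (2018) and Arjevani et al. (2023), respectively. We follow their method of hiding a chain that must be discovered sequentially. The closest private lower bounds are those of Menart and Nikolov (2025), who study gradient complexity for convex losses.

**Other Techniques.** Dividing a hard function between machines goes back to Arjevani and Shamir (2015), and was used for local search by Babichenko et al. (2019). Hubáček and Yogev (2017) hide long paths in low-dimensional local search problems. Our privacy argument is a tracing argument in the tradition of Bun et al. (2014) and Dwork et al. (2015).

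## 2 Problem Setting and Assumptions

**Notation.** $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide logarithmic factors.

### 2.1 Problem Setting

There are $P\ge2$ clients, each with $n$ records, and $N=nP$. The objective is $f(x)=N^{-1}\sum_{i=1}^N\ell(x,z_i)$ on $\mathbb R^d$. We identify a record with its loss function. One *evaluation* returns $\ell(x,z_i)$ and $\nabla\ell(x,z_i)$ at a chosen point. This is the only access to the losses.

In each round, the server sends a message to each client. Each client then makes any number of adaptive evaluations of its own records and replies. Message lengths and all other computation are unrestricted.

**Threat Model.** The server is trusted and the clients are honest but curious. A random object $Y$ is $(\varepsilon,\delta)$-DP with respect to a record if
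$$\mathbb P(Y(D)\in S)\le e^\varepsilon\,\mathbb P(Y(D')\in S)+\delta$$
for every event $S$ and all datasets $D,D'$ differing only in that record. A protocol is *private* if its output is DP with respect to every record, and each client's view is DP with respect to every record of the other clients.

The lower bound needs only the following property.

**Definition 2.1.** An algorithm is *$(\varepsilon,\delta)$-query-private* if, for each client, the ordered list of points at which its records are evaluated is $(\varepsilon,\delta)$-DP with respect to every record of the other clients.

Every private protocol is query-private, because a client's query points are determined by its view. The same proof applies to a centralized method whose entire sequence of query points is DP.

**Theoretical Performance Measure.** An algorithm is *$\alpha$-accurate* if $\mathbb E\|\nabla f(x^{\rm out})\|^2\le\alpha^2$ on every dataset satisfying the assumptions below. Its *gradient complexity* is the largest expected total number of evaluations on such datasets.

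### 2.2 Theoretical Assumptions

**Assumption 2.2 (Smoothness).** Every $\nabla\ell(\cdot,z)$ is $L$-Lipschitz.

**Assumption 2.3 (Gradient boundedness).** $\|\nabla\ell(x,z)\|\le G$ for all $x,z$.

**Assumption 2.4 (Initial gap).** $f(0)-\inf f\le\Delta$.

Privacy is required on all datasets satisfying Assumptions 2.2 and 2.3.

## 3 Proposed Algorithm: Dyadic-DIFF2

**High-level Idea.** DIFF2 adds up one noisy gradient difference per step. Each difference must therefore be very accurate, and a small minibatch cannot hide a record at that accuracy.

We instead write each gradient as a sum of logarithmically many terms, so that each may have error close to $\alpha$. With steps of length about $\alpha/L$, a difference over $2^j$ steps has norm $O(2^j\alpha)$. Controlling its sampling error takes about $4^j$ records, and hiding each sampled record takes about $2^j\sqrt d$. Such a difference is needed once in $2^j$ steps. The privacy cost is therefore about $\sqrt d$ evaluations per step at every scale.

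**Concrete Algorithm.** Given $0<\alpha\le\min\{G,L\Delta/G\}$ and $\varepsilon,\delta\in(0,1]$, set
$$\eta=\frac{\alpha}{4L},\qquad R=\Big\lfloor\frac{16L\Delta}{\alpha^2}\Big\rfloor+1,\qquad J=\Big\lceil\log_2\frac{4G}\alpha\Big\rceil,\qquad \Gamma=2\log\frac{8GR}{\alpha\delta},$$
$$e_0=\frac{\alpha}{8(J+1)},\qquad \sigma=\frac{e_0}{5\sqrt{d\Gamma}},\qquad \kappa_j=(J+1)2^{j+1},\qquad q_j=\min\Big\{1,\frac{16\Gamma(\kappa_j^2+\kappa_j\sqrt d)}N\Big\}.$$

> **Algorithm 1: Dyadic-DIFF2.** Set $x_0=0$. For $r=0,\ldots,R-1$:
>
> 1. Let $j$ be the largest integer at most $J$ such that $2^j$ divides $r$. The server broadcasts $x_r$.
> 2. Each client samples each of its records independently with probability $q_j$. It returns the sum, over the sampled records, of
> $$g_r(z)=\begin{cases}\nabla\ell(x_r,z),&j=J,\\ \nabla\ell(x_r,z)-\nabla\ell(x_{r-2^j},z),&j<J.\end{cases}$$
> 3. The server divides the total by $q_jN$ and adds $\mathcal N(0,\sigma^2I)$ noise, obtaining $d_r$.
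> 4. Set $\tilde v_r=d_r$ if $j=J$, and $\tilde v_r=\tilde v_{r-2^j}+d_r$ otherwise.
> 5. If $\|\tilde v_r\|\le\alpha/2$, return $x_r$. Otherwise set $x_{r+1}=x_r-\eta\tilde v_r/\|\tilde v_r\|$.
>
> If the loop ends, return $x_R$.

## 4 Differential Privacy Analysis and Utility Analysis

The proofs for this section are in Appendix A.

**Proposition 4.1 (Privacy).** *Suppose that*
$$N\ge C\,\Gamma^{5/2}\frac{\sqrt{L\Delta Gd}}{\varepsilon\alpha^{3/2}}.\tag{1}$$
*Then the broadcasts and output of Algorithm 1, together with the coins of all clients other than $p$, are $(\varepsilon,\delta)$-DP with respect to each record of client $p$.*

**Theorem 4.2 (Utility and Complexity).** *Algorithm 1 is $\alpha$-accurate and uses $O(L\Delta/\alpha^2)$ rounds. Its gradient complexity is*
$$O\Big(\Gamma^3\,\frac{L\Delta}{\alpha^2}\Big(\sqrt d+\min\Big\{\frac G\alpha,\sqrt N\Big\}\Big)\Big).$$

**Remark 4.3.** Condition (1) permits $\alpha^2=\widetilde O((L\Delta Gd)^{2/3}/(N\varepsilon)^{4/3})$, which is the utility of DIFF2. For a given $\alpha$, the parameter $\varepsilon$ affects the number of records required but not the gradient complexity.

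## 5 Lower Bounds

**Theorem 5.1 (Optimality).** *Let $L\Delta\le G^2$, $0<\alpha\le G$ and $\Lambda=\log(NdG/\alpha)$. Suppose that $d\ge C\Lambda^2$ and $\alpha\le L\Delta/(CG\Lambda^2)$. Consider any randomized $\alpha$-accurate algorithm with gradient complexity $T$.*

*(a) Whether or not it is private,*
$$T\ge\frac{c}{\Lambda^6}\,\frac{L\Delta}{\alpha^2}\min\Big\{\frac G\alpha,\sqrt N\Big\}.$$

*(b) If it is $(\varepsilon,\delta)$-query-private with $\varepsilon\le1$ and $\delta\le1/(4NP)$, then*
$$T\ge\frac{c}{\Lambda^6}\,\frac{L\Delta\sqrt d}{\alpha^2}.$$

*(c) If it is a protocol with at most $R$ rounds and $T\le(NdG/\alpha)^{10}$, then $R\ge cL\Delta/(\alpha^2\Lambda^4)$.*

**Remark 5.2.** Whenever (1) and these hypotheses hold, Dyadic-DIFF2 is optimal up to logarithms in evaluations and rounds simultaneously. If also $d\le\min\{G^2/\alpha^2,N\}$, part (a) alone matches Theorem 4.2. In that range, even a non-private centralized algorithm can save only logarithmic factors.

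**Remark 5.3.** Table 1 of Murata and Suzuki (2023) lists the dimension-free complexity $\alpha^{-3}$ for DP-SRM. Part (b) shows that such a bound cannot extend to dimensions polynomially larger than $\alpha^{-2}$ for a method with private query points.

**Proof Idea.** The objective has a long descending valley, whose successive pieces lie at random locations called *passwords*. Each piece points to the next, and all near-stationary points lie at the end.

A smooth valley of depth $D$ needs width about $\sqrt D$. Making every piece that wide would leave room for too few pieces. We therefore store the accumulated depth in logarithmically many wells of different widths, and update the wide wells rarely.

At a constant fraction of the pieces, the next password is behind a gate with a random direction $\theta$ in dimension about $d/2$. One group of clients holds noisy observations of $\theta$, and the other holds the gate. To open the gate, the second group must query a point correlated with $\theta$. If too few observations have been read, that point reveals one of them.

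Appendix B constructs the function, and Appendix C proves the theorem.

## 6 Conclusion and Future Work

We determined the gradient and round complexity of private nonconvex distributed learning, up to logarithms, for accuracies down to the utility of DIFF2. Privacy adds $\widetilde\Theta(L\Delta\sqrt d/\alpha^2)$ evaluations to the non-private cost. For constant $\varepsilon$, a polynomial improvement over the utility of DP-GD therefore requires polynomially many epochs.

The first open question is whether the $\sqrt d$ term is necessary for a single curator with secret query points. The second is whether the lower bound persists when $L\Delta$ is much larger than $G^2$. Finally, the hard instance has heterogeneous clients, and the optimal trade-off under small Hessian heterogeneity remains to be found.

## A Analysis of Dyadic-DIFF2

We use three standard results.

- **Gaussian mechanism** (Dwork and Roth, 2014). Let $\varepsilon_0<1$. Two Gaussians with covariance $\sigma^2I$ and means within distance $S$ are $(\varepsilon_0,\delta_0)$-indistinguishable if $\sigma>S\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$.
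- **Composition** (Kairouz et al., 2015). An adaptive composition of $R$ mechanisms that are $(\varepsilon_r,\delta_0)$-DP is $(V+\sqrt{2V\log(1/\delta')},\,R\delta_0+\delta')$-DP, where $V=\sum_r\varepsilon_r^2$.
- **Vector Bernstein inequality** (Pinelis, 1994). If independent mean-zero vectors satisfy $\|X_i\|\le a$ and $\sum_i\mathbb E\|X_i\|^2\le s^2$, then $\mathbb P(\|\sum_iX_i\|\ge t)\le2\exp(-t^2/(2s^2+2at/3))$.

Call $j$ the *level* of round $r$. Every step has length $\eta$, and $G\le L\eta2^J$. Hence, at level $j$,
$$\|g_r(z)\|\le L\eta2^j=\kappa_je_0.$$
Also $J+1\le\Gamma$ and $2^J\le8G/\alpha\le R$. In particular, at most $2R/2^j$ rounds have level $j$.

### Proof of Proposition 4.1

Fix a round of level $j$, the earlier values $d_{r'}$, and the sampling decisions for all records except the changed one. Let $\mu_0$ be the law of $d_r$ when that record is omitted. Let $\mu_1,\mu_1'$ be the laws when its two versions are included.

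These are Gaussians with means within distance $2\kappa_je_0/(q_jN)$ of each other. They are pairwise $(\varepsilon_0,\delta_0)$-indistinguishable for
$$\varepsilon_0=\frac{15\Gamma\kappa_j\sqrt d}{q_jN},\qquad\delta_0=\frac{\delta}{2R}.$$
Here $\varepsilon_0<1$ follows from the definition of $q_j$ when $q_j<1$, and from (2) below when $q_j=1$.

The two laws of $d_r$ are $\mu=(1-q_j)\mu_0+q_j\mu_1$ and $\mu'=(1-q_j)\mu_0+q_j\mu_1'$. For any event $S$, put $m=\min\{\mu_0(S),\mu_1'(S)\}\le\mu'(S)$. Since $\mu_1(S)\le e^{\varepsilon_0}m+\delta_0$,
$$\mu(S)-\mu'(S)\le q_j(\mu_1(S)-m)\le2q_j\varepsilon_0\,\mu'(S)+\delta_0.$$
The round is therefore $(\varepsilon_r,\delta_0)$-DP with $\varepsilon_r=30\Gamma\kappa_j\sqrt d/N$. By (1),
$$\sum_r\varepsilon_r^2\le\sum_{j=0}^J\frac{2R}{2^j}\cdot\frac{900\Gamma^2\kappa_j^2d}{N^2}\le\frac{14400\,\Gamma^4R2^Jd}{N^2}\le\frac{\varepsilon^2}{16\Gamma}.\tag{2}$$
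Composition with $\delta'=\delta/2$ shows that $(d_r)_r$ is $(\varepsilon,\delta)$-DP for every value of the other clients' coins. The broadcasts and the output are functions of this sequence. ∎

### Proof of Theorem 4.2

Condition on the past. The Gaussian noise in a round has norm at most $\sigma(\sqrt d+\sqrt{2\Gamma})\le e_0/2$, except with probability $e^{-\Gamma}$.

If $q_j=1$, there is no sampling error. Otherwise, apply the Bernstein inequality with $a=\kappa_je_0/(q_jN)$ and $s^2=\kappa_j^2e_0^2/(q_jN)$. The sampling error exceeds $e_0/2$ with probability at most
$$2\exp\big(-3q_jN/(32\kappa_j^2)\big)\le2e^{-\Gamma}.$$

Thus, except with probability $3Re^{-\Gamma}\le\alpha^2/(2G^2)$, every $d_r$ has error at most $e_0$. Unrolling step 4 strictly increases the level, so $\tilde v_r$ is a sum of at most $J+1$ terms whose exact values telescope to $\nabla f(x_r)$. Hence $\|\tilde v_r-\nabla f(x_r)\|\le\alpha/8$.

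On this event, each step decreases $f$ by at least
$$\eta(\alpha/2-\alpha/8)-L\eta^2/2=\alpha^2/(16L).$$
The algorithm must therefore return in step 5, at a point with gradient norm at most $5\alpha/8$. It follows that $\mathbb E\|\nabla f(x^{\rm out})\|^2\le25\alpha^2/64+\alpha^2/2\le\alpha^2$.

The expected number of evaluations is at most
$$\sum_{j=0}^J\frac{2R}{2^j}\,2q_jN\le4R\sum_{j=0}^J\Big(\min\{N2^{-j},64\Gamma^32^j\}+32\Gamma^2\sqrt d\Big).$$
Summing the geometric series gives $O(R\Gamma^3(\min\{2^J,\sqrt N\}+\sqrt d))$. ∎

## B The Hard Function

Fix integers $1\le H\le b$ and $k\ge1$.

### B.1 Events and Registers

Traverse a complete 4-ary tree of height $H$ depth first. Record a node on arrival and after each return from a child. The recorded visits are the *events* $e=1,\ldots,K$. An event at height $h$ has *width* $w_e=2^h$, with leaves at height zero. Consecutive heights differ by one.

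The total width $W_h$ of the tour of a height-$h$ subtree satisfies $W_0=1$ and $W_h=4W_{h-1}+5\cdot2^h$. Hence $W_h=6\cdot4^h-5\cdot2^h$.

For $e<K$, let $e^+$ be the first later event of at least the same height, and put $K^+=\infty$. Define $\mathrm{Pred}(e)=\{e':(e')^+=e\}$. This set is empty for a first visit to a node. Otherwise it consists of $e-1$ and the previous visit to the same node. Set
$$D_e=w_e+\sum_{e'\in\mathrm{Pred}(e)}D_{e'},\qquad \mathrm{Tar}(e)=\big(\{e-1,e,e+1\}\cup\mathrm{Pred}(e)\big)\cap\{2,\ldots,K\}.$$
Then $|\mathrm{Tar}(e)|\le4$. By induction, $D_e$ is the total width from the first visit to its node through $e$. Thus $D_e\le6w_e^2$.

The first leaf below each height-one node is a *relay*. There are $Q=4^{H-1}$ relays $r_1<\cdots<r_Q$, at least ten events apart.

The variable is $x=(t,y,u)$, with $t\in\mathbb R$ and $u\in\mathbb R^k$. The vector $y$ contains four *registers* in $\mathbb R^b$ for each height. The events of a given height use its registers cyclically, and $y_e$ denotes the register of event $e$. The dimension is $1+4(H+1)b+k$.

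### B.2 Definition of the Function

Let $\psi(a)=6a^5-15a^4+10a^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$, with $0\le\psi'\le2$. Put $\varphi(a)=\psi((a+5)/10)$, so that $\varphi'\ge0.07$ on $[-3,2]$. Let $U$ be even, with $U(0)=0$ and $U'(a)=\psi(a-2)$ for $a\ge0$. Finally, put
$$\rho(u)=\sqrt{1+\|u\|^2},\qquad s(u)=u/\rho(u).$$

**Time profiles.** Extend $w_e=2^H$ to all other integers $e$. Define $t_e$ by $t_0=0$ and $t_e-t_{e-1}=w_e$. For $1\le e\le K$, set
$$S_e(t)=\psi\Big(\frac{t-t_{e-1}}{w_e+w_{e+1}}\Big),\qquad\tau_e(t)=\psi\Big(\frac{t-t_{e-2}}{w_{e-1}}\Big)\psi\Big(\frac{t_{e+2}-t}{w_{e+2}}\Big),$$
and put $S_\infty=0$. Let $\beta(0)=0$ and $\beta'(t)=2\psi((t-t_1)/w_2)-1$.

Call $e$ *open* at $t$ if $t_{e-1}<t<t_{e+1}$. At most two events are open, and they are consecutive. Only open events have $S_e'\ne0$, and they have $\tau_e=1$. Also $S_e\ge S_{e+1}$ and $|\tau_e'|\le8/w_e$.

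For $t\in[t_1,t_K]$, choose the nearest $t_e$. The argument of $\psi$ in $S_e$ then lies in $[1/6,5/6]$, where $\psi'\ge1/2$. Therefore
$$\sum_ew_eS_e'(t)\ge1/6\qquad(t_1\le t\le t_K).\tag{3}$$

**Passwords and gates.** Each event $e\ge2$ has a password $v_e\in\{\pm1\}^b$. Write $\zeta_{e,i}=v_{e,i}y_{e,i}/w_e$, and define
$$\chi_e=\prod_i\psi(\zeta_{e,i}),\qquad\omega_e=\prod_i\psi(\zeta_{e,i}-1),\qquad\pi_e=\sum_i\varphi(\zeta_{e,i}).$$
Put $\chi_1=\omega_1=1$. Note that $\omega_e>0$ implies $\chi_e=1$. A point *touches* $e\ge2$ if all $\zeta_{e,i}$ are positive. At other points, $\chi_e$, $\omega_e$ and their gradients vanish.

Relay $r_m$ has a direction $\theta_m\in\mathbb R^k$ with $\|\theta_m\|\le2$. Its *gate* is
$$g_{r_m,r_m+1}=\psi\big((\langle\theta_m,s(u)\rangle-0.15)/0.15\big).$$
For all other pairs, put $g_{e,e'}=1$.

With $B=160b$, define
$$\begin{aligned}\Phi(x)={}&B\beta(t)+\rho(u)+\sum_{h=0}^H\ \sum_{\text{coordinates }y_\ast\text{ of height }h}2^hU(y_\ast/2^h)\\&-12B\sum_eD_e(S_e-S_{e^+})\,\omega_e-\sum_ew_e\tau_e\chi_e\sum_{e'\in\mathrm{Tar}(e)}g_{e,e'}\pi_{e'}.\end{aligned}$$
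The summands on the second line are the *well* and the *hint* of event $e$, respectively. For $z=(z_1,\ldots,z_Q)\in(\mathbb R^k)^Q$, define
$$\Psi(x;z)=-\sum_{m=1}^Q\tau_{r_m}\chi_{r_m}\big(2+\langle z_m,s(u)\rangle\big).$$
The summands of $\Psi$ have disjoint supports in $t$.

### B.3 Properties

Call an event $e$ *present* at $t$ if $t_{e-1}<t<t_{e^++1}$, or if $e\in\mathrm{Tar}(e')$ for some $e'$ with $\tau_{e'}(t)>0$. Here $t_\infty=\infty$. At a given $t$, only the passwords of present events enter $\Phi$ and $\Psi$.

**Lemma B.1.** *At any $t$, at most four events of each height are present, and present events use distinct registers.*

*Proof.* Let $t_j\le t<t_{j+1}$. The first condition for presence gives $e\le j+1$ and $e^+\ge j$. In the second, $j-1\le e'\le j+2$. In either case, $e$ lies in $[j-2,j+3]$ or is the last event of its height before $j-2$. That interval contains at most three events of any one height. The present events of a height thus lie among four consecutive events of that height. ∎

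**Lemma B.2 (Regularity).** *The function $\Phi$ is $Cb^22^H$-Lipschitz and $Cb^3$-smooth. If all $\|z_m\|\le Z$, then $\Psi(\cdot;z)$ is $Cb(1+Z)$-Lipschitz and $Cb(1+Z)$-smooth. If $Z\le2$, the initial gap of $\Phi+\Psi(\cdot;z)$ is at most $Cb4^H$.*

*Proof.* The functions $\chi_e,\omega_e$ lie in $[0,1]$, with gradient norms $O(\sqrt b/w_e)$ and Hessian norms $O(b/w_e^2)$. The same bounds hold for $\pi_e/b$ and for the time profiles in the terms of event $e$. Targets of $e$ have widths within a factor of two of $w_e$. The first two derivatives of $s$ and of the gates are bounded by absolute constants, and these functions occur only at events of width one.

A well has amplitude $O(bw_e^2)$. Its gradient and Hessian norms are therefore $O(b^{3/2}w_e)$ and $O(b^2)$. For a hint, both are $O(b^2)$. At any point, at most four wells per height and four hints contribute. The first line of $\Phi$ is $O(b)$-Lipschitz and $O(b)$-smooth. Summing proves the bounds for $\Phi$. The same product estimates give the bounds for $\Psi$.

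For the gap, we have
$$\sum_eD_e(S_e-S_{e^+})=\sum_ew_eS_e\le6\cdot4^H.$$
All other terms together are at least $-Cb2^H$. The value at the origin is at most one. ∎

**Lemma B.3 (Location of stationary points).** *Suppose that $0.9\le\|\theta_m\|\le1.1$ and $\|\hat\theta_m-\theta_m\|\le0.1$ for every $m$. Let $F=\Phi+\Psi(\cdot;\hat\theta)$. Every point with $\|\nabla F(x)\|\le1/50$ touches event $K$.*

*Proof.* **Step 1: if a relay $e=r_m$ is open and $\omega_e>0$, its gate equals one.**

Here $\tau_e=\chi_e=1$, and no other relay contributes. Consequently
$$\nabla_uF=s-(Ds)V,\qquad V=\hat\theta_m+\gamma\theta_m,$$
where $\gamma\ge0$ comes from differentiating the gate. The Jacobian $Ds=\rho^{-1}(I-ss^\top)$ has eigenvalues at least $\rho^{-3}$, and $(Ds)s=\rho^{-3}s$. Thus $\nabla_uF=(Ds)(\rho^3s-V)$, which gives
$$\|s-\rho^{-3}V\|\le0.02.$$

The vector $V/(1+\gamma)$ is within $0.1$ of $\theta_m$. Hence $\|V\|\ge0.8$ and $\langle\theta_m,V\rangle\ge0.7\|V\|$. If $\|s\|\le1/2$, then $\rho^2\le4/3$, so $\rho^{-3}\|V\|\ge0.5$. Otherwise the last display gives $\rho^{-3}\|V\|\ge0.48$. In both cases,
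$$\langle\theta_m,s\rangle\ge0.7\cdot0.48-1.1\cdot0.02>0.3.$$

**Step 2: if $e$ is open and $\omega_e>0$, then $\omega_{e'}=1$ for all $e'\in\mathrm{Tar}(e)$.**

Suppose that $\zeta_{e',i}\le2$, and differentiate $F$ with respect to $v_{e',i}y_{e',i}$. By Lemma B.1, the wells, the hints and $\Psi$ depend on this coordinate only through $\zeta_{e',i}$. Each is nonincreasing in it. The $U$ term is also nonincreasing in this range.

If $\zeta_{e',i}\le-3$, the $U$ term has derivative $-1$. Otherwise, by Step 1, the hint of $e$ contributes at most $-0.07w_e/w_{e'}\le-0.035$. Both cases contradict $\|\nabla F\|\le0.02$. Hence every $\zeta_{e',i}>2$, and $\omega_{e'}=1$.

**Step 3: the time derivative.**

Regrouping the wells gives
$$\partial_tF=B\beta'-12B\sum_eS_e'\Big[D_e\omega_e-\sum_{e'\in\mathrm{Pred}(e)}D_{e'}\omega_{e'}\Big]+\mathcal E.$$
The hints and $\Psi$ contribute $|\mathcal E|\le4\cdot8\cdot4b+8\cdot3.2\le B-1$.

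If $t\le t_1$, then $\beta'=-1$ and only event 1 can be open. This gives $\partial_tF\le-1$, so we must have $t>t_1$.

Suppose that every open event has $\omega_e=0$. Then $t\ge t_2$, because $\omega_1=1$. Hence $\beta'=1$, every contributing bracket is nonpositive, and $\partial_tF\ge1$. So some open event has $\omega_e>0$.

Apply Step 2 to this event, and then to the other open event if there is one. All open events and their predecessors have $\omega=1$, so each contributing bracket equals $w_e$. If $t\le t_K$, then (3) gives $\partial_tF\le B-2B+(B-1)=-1$. Therefore $t>t_K$. The open event is $K$, and $\omega_K=1$. ∎

## C Proof of Theorem 5.1

We may assume $1\le T\le(NdG/\alpha)^{10}$, since (a) and (b) are immediate for larger $T$, and the argument below also excludes smaller $T$. Put $b=\lceil C_0\Lambda\rceil$ for a sufficiently large constant $C_0$, and $k=\lceil d/2\rceil$. The constant $C$ in the theorem is chosen last.

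### C.1 The Random Dataset

Side A consists of the first $\lfloor P/2\rfloor$ clients, and side B of the rest. Their record counts satisfy $N_A,N_B\ge N/3$. Fix a noise level $M\in[1/20,\sqrt{N_A}/20]$.

Draw the passwords independently and uniformly. For each $m\le Q$ and each record $i$ of side A, independently draw
$$\theta_m,\ \xi_{m,i}\sim\mathcal N(0,I_k/k),\qquad\text{and put}\qquad z_{m,i}=\theta_m+M\xi_{m,i}.$$
Let $\bar\theta_m$ and $\bar z_{m,i}$ be their projections onto the balls of radii $2$ and $2+2M$, respectively.

Every record of side B has loss $(N/N_B)\Phi$, with gate directions $\bar\theta_m$. Record $i$ of side A has loss $(N/N_A)\Psi(\cdot;\bar z_{\cdot,i})$. Since $\Psi$ is affine in $z$, the average loss is $\Phi+\Psi(\cdot;\hat\theta)$, where $\hat\theta_m=N_A^{-1}\sum_i\bar z_{m,i}$.

Call the draw *regular* if, for all $m$ and $i$,
$$0.9\le\|\theta_m\|\le1.1,\qquad\|\xi_{m,i}\|\le2,\qquad\Big\|\sum_i\xi_{m,i}\Big\|\le2\sqrt{N_A}.$$
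By Gaussian concentration, this fails with probability at most $CNQe^{-ck}$. On a regular draw, the projections have no effect and Lemma B.3 applies.

By Lemma B.2, there is a constant $C_1\ge1$ such that all losses are $C_1b^2(2^H+M)$-Lipschitz and $C_1b^3M$-smooth. On regular draws the gap is at most $C_1b4^H$.

Put $a=200\alpha$ and restrict $M$ to
$$\frac1{20}\le M\le M_*:=\min\Big\{\frac{G}{2C_1ab^2},\frac{\sqrt{N_A}}{20}\Big\}.$$
Let $H$ be the largest integer with
$$4^H\le\frac{L\Delta}{80C_1^2a^2b^4M}.$$
The hypotheses on $\alpha$ ensure that $M_*\ge1/20$ and $1\le H\le b$. The hypothesis on $d$ ensures that the construction fits in $\mathbb R^d$ and that $k\ge400b$. Any remaining coordinates are unused.

Replace every loss $\ell(x)$ by $a\lambda\,\ell(x/\lambda)$, where $\lambda=C_1ab^3M/L$. The new losses are $L$-smooth. Because $L\Delta\le G^2$, they are also $G$-Lipschitz. On regular draws, the gap is at most $\Delta$, and every point with $\|\nabla f\|\le4\alpha$ touches $K$. We continue to describe points in the unscaled coordinates. Finally,
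$$Q=4^{H-1}\ge\frac{cL\Delta}{\alpha^2b^4M}.\tag{4}$$

Let $T'=\lceil16T\rceil$. On a regular draw, Markov's inequality shows that, with probability at least $7/8$, the algorithm makes at most $T'$ evaluations and its output touches $K$. From now on we consider only the first $T'$ evaluations.

### C.2 The Gates Must Be Opened in Order

For $m\le Q$, define *truncation $m$* of the losses as follows. Delete the wells, hints and summands of $\Psi$ belonging to events after $r_m$. Also delete the gated summand of the hint of $r_m$. Truncation $m$ does not depend on passwords after $r_m$, and it depends on $\theta_m$ only through the vectors $z_{m,i}$. Truncation $Q+1$ is the original dataset.

The *ideal run* uses the algorithm's original coins and a counter $m$, initially one. When a record of side B is queried, the counter is incremented repeatedly for as long as
$$m\le Q\quad\text{and}\quad\langle\bar\theta_m,s(u)\rangle>0.15.$$
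A query that increments the counter from $m$ *opens gate $m$*. Every query is answered from the truncation given by the updated counter.

This answer equals the true answer unless the query touches an event after $r_m$. Indeed, each deleted term otherwise contains a factor $\chi_e$, $\omega_e$ or $g_{r_m,r_m+1}$ that vanishes together with its gradient.

When the counter equals $m$, the passwords after $r_m$ have not been used in the ideal run. A query or output therefore touches any specified later event with conditional probability at most $2^{-b}$. Except with probability $(T'+1)K2^{-b}$, the real and ideal runs agree, and the output can touch $K$ only if all $Q$ gates have been opened.

### C.3 The Cost of One Gate

Fix $m$. The *frozen run* is the ideal run modified so that the counter never increases beyond $m$. It agrees with the ideal run up to and including the choice of the query that opens gate $m$.

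Condition on the coins and on all random parameters except $\theta_m$ and $(\xi_{m,i})_i$. Consider any query of the frozen run, and write $s=s(u)$ for its value of $s$. Let $I$ be the set of side-A records evaluated before this query while the counter was $m$, and put $\nu=|I|$.

The history depends on the remaining randomness only through $(z_{m,i})_{i\in I}$. Each index is chosen as a function of the preceding history. The posterior of $\theta_m$ is therefore Gaussian, with mean and covariance
$$\mu=\frac{\sum_{i\in I}z_{m,i}}{M^2+\nu},\qquad\frac{M^2}{k(M^2+\nu)}I_k.$$
The vector $s$ is determined by the history and has norm at most one. Except with probability $e^{-b/2}$,
$$\langle s,\theta_m-\mu\rangle\le M\sqrt{\frac{b}{k(M^2+\nu)}}.$$
Substituting $z_{m,i}=\theta_m+M\xi_{m,i}$ turns this into
$$M\langle s,\theta_m\rangle\le\Big\langle s,\sum_{i\in I}\xi_{m,i}\Big\rangle+\sqrt{\frac{b(M^2+\nu)}k}.$$
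By a union bound, this holds for every $m$ and every query, except with probability $QT'e^{-b/2}$.

On a regular draw, the query opening gate $m$ has $\langle s,\theta_m\rangle>0.15$. Since $k\ge400b$, it satisfies
$$\frac M{10}\le\Big\langle s,\sum_{i\in I}\xi_{m,i}\Big\rangle+\sqrt{\frac{b\nu}k}.\tag{5}$$
In particular, $\nu\ge1$. We bound the right-hand side in two ways.

**Without privacy.** In the order of their first use in the frozen run, the vectors $\xi_{m,i}$ are independent $\mathcal N(0,I_k/k)$ vectors. This is because the next unread index is chosen independently of all unread noise. Except with probability $NQe^{-ck}$, every partial sum of $\nu$ such vectors has norm at most $2\sqrt\nu$, for every $m$. Then (5) gives
$$\nu\ge M^2/421.\tag{6}$$

**With privacy.** Fix a client $p$ of side B and a record $i$ of side A. Let $E_{p,i}$ be the event that one of the first $T'$ points queried for client $p$ in the real run satisfies
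$$\langle s(u),\xi_{m,i}\rangle>\sqrt{b/k}\quad\text{for some }m.$$
Replace record $i$ by the zero loss. The resulting dataset is independent of $(\xi_{m,i})_m$, so the corresponding event has probability at most $QT'e^{-b/2}$.

Apply query privacy for each fixed value of all the random parameters, and then average. This gives
$$\mathbb P(E_{p,i})\le e^\varepsilon QT'e^{-b/2}+\delta.$$
None of these events occurs, except with probability $3NPQT'e^{-b/2}+1/4$.

The query opening a gate is made on side B. If no $E_{p,i}$ occurs and the real and ideal runs agree, (5) gives $M/10\le2\nu\sqrt{b/k}$. Hence
$$\nu\ge\frac M{20}\sqrt{\frac kb}.\tag{7}$$

### C.4 Conclusion of the Proof

The quantities $N,P,Q,K,T'$ are at most a fixed power of $NdG/\alpha$. For large enough $C_0$ and $C$, all the exponentially small failure probabilities above sum to at most $1/8$. The Markov bounds contribute another $1/8$. In part (b), the $\delta$ terms contribute at most $1/4$.

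With positive probability, therefore, the algorithm opens all $Q$ gates within $T'$ evaluations, and (6) holds for every gate. In part (b), (7) holds as well. Evaluations counted for different gates occur at different values of the counter, so they are distinct.

For (a), take $M=M_*\ge c\min\{G/\alpha,\sqrt N\}/b^2$. By (4) and (6),
$$T'\ge\frac{QM_*^2}{421}\ge\frac{cL\Delta}{\alpha^2b^6}\min\Big\{\frac G\alpha,\sqrt N\Big\}.$$

For (b), take any permitted $M$. By (4) and (7),
$$T'\ge\frac{QM}{20}\sqrt{\frac kb}\ge\frac{cL\Delta\sqrt d}{\alpha^2b^{9/2}}.$$

For (c), take $M=1/20$. Within each round, order all side-B evaluations before all side-A evaluations. This is allowed because clients do not communicate during their local computation. Since $\nu\ge1$, a side-A evaluation lies between the openings of any two consecutive gates. The gates are thus opened in distinct rounds, and $R\ge Q\ge cL\Delta/(\alpha^2b^4)$.

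Since $b=O(\Lambda)$ and $T'\le17T$, all three claims follow. ∎
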